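\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\normt}[1]{\left\Vert #1\right\Vert_{(t)}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\M{\mathbb{M}}
\newcommand\D{\mathcal{D}}
\newcommand\PP{\mathcal{P}}
\newcommand\W{\mathcal{W}}
\newcommand\K{\mathsf{K}}
\newcommand\Ai{\mathrm{Ai}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Extreme value statistics for random subspaces of a tensor product, and the fluctuations of the Minimum Output Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

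\begin{document}
\maketitle

\begin{abstract}
Let $E$ be a uniformly distributed subspace of $\C^k\otimes\C^n$, where $k\ge2$ is fixed and $\dim E/(kn)$ has a limit in $(0,1-1/k)$. Belinschi, Collins and Nechita found the limit of the Minimum Output Entropy (MOE) of the associated quantum channel, and Collins and Parraud gave a quantitative bound.

We find the exact speed of convergence and the limit law. The MOE lies below its limiting value by an explicit amount of order $(\ln n/n)^{2/3}$, and it has Gumbel fluctuations of order $n^{-2/3}(\ln n)^{-1/3}$. The same is true for all R\'enyi entropies of order $p>1/2$. These results follow from a Poisson limit theorem for the least entangled vectors of $E$. As a further application we obtain the limit law of the Holevo capacity, which is the value of a random linear program.
\end{abstract}

\section{Introduction}

Much of what is known about the classical capacity of quantum channels comes from one question: how little entanglement can a vector of a random subspace of $\C^k\otimes\C^n$ have? Such a subspace defines a channel $\Phi_n$ with values in $\M_k(\C)$, and the least entanglement of its vectors is the Minimum Output Entropy $H_{min}(\Phi_n)$. Lower bounds on quantities of this type led to the counterexamples to additivity of \cite{HW,Has}, see also \cite{ASW}. Constructive and low-dimensional counterexamples have been announced since then \cite{SG,five}. The Haar random channel remains the reference model for generic behaviour.

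Assume that $k$ is fixed and that the subspace has dimension $tkn$. By \cite{BCN1,CFN}, the set $K_{n,k,t}$ of outputs of $\Phi_n$ converges to a convex body $K_{k,t}$ described by free probability. By \cite{BCN2}, $H_{min}(\Phi_n)$ converges to the entropy of an explicit vector $x_t^*$. Collins and Parraud \cite{CP} asked how fast this happens, since the answer governs the dimension from which these channels violate additivity. They showed that $K_{n,k,t}$ lies within $O(n^{-1/4}\sqrt{\ln n})$ of $K_{k,t}$. Later general estimates on strong convergence, such as \cite{CGV}, work at the scale $n^{-1/2}$ up to logarithms. To our knowledge the true order of $H_{min}(\Phi_n)-H(x_t^*)$ was unknown, and no limit law was available. We determine both.

\begin{theorem}[See Theorems \ref{thm:moe} and \ref{thm:holevo} for the full statements]
Let $k\geq2$ be fixed, and let $\Phi_n$ be the Haar random channel from $\M_d(\C)$ to $\M_k(\C)$ with environment $\C^n$. Assume that $t=d/(kn)$ has a limit in $(0,1-1/k)$. There are explicit positive numbers
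$$c_1\asymp 1,\qquad a_n\asymp(\ln n/n)^{2/3},\qquad b_n\asymp n^{-2/3}(\ln n)^{-1/3}$$
such that the MOE and the Holevo capacity satisfy
$$H_{min}(\Phi_n)=H(x_t^*)-c_1(a_n+b_n\mathcal G_n),\qquad \chi(\Phi_n)=\ln k-H(x_t^*)+c_1(a_n+b_n\mathcal Z_n).$$
Here $\mathcal G_n$ converges in law to a standard Gumbel variable, and $\mathcal Z_n$ converges to an explicit law which depends only on $k$.
\end{theorem}

The support function of $K_{n,k,t}$ in the direction of a rank one projection is the top eigenvalue of a Jacobi ensemble. It therefore has Tracy--Widom fluctuations of order $n^{-2/3}$ \cite{Col,Joh}. The MOE depends on all these directions at once, and we have to maximize a Tracy--Widom field on the projective space whose correlation length is $n^{-1/6}$. Our main result, Theorem \ref{thm:main}, says that the high local maxima of this field form a Poisson process.

The closest work that we know of is that of Bao and Cipolloni \cite{BC} on the numerical radius of a matrix with independent entries. This is the maximum of a one-parameter family of top eigenvalues, and they obtain its second order term. The exponent $2/3$ of the logarithm also appears for the GUE minor process \cite{PZ}. When all dimensions are large, Poisson statistics are known for the pure spherical spin glass \cite{SZ}, and the Kac--Rice formula has been used to bound the injective norm of random tensors \cite{DM}.

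We use the Kac--Rice formula to count global maxima, an idea found in \cite{TTA}. Conditioning on a local maximum tilts the law of the subspace by the square of a characteristic polynomial, and this tilt is the main difficulty. The monotone coupling of determinantal processes \cite{Gol,Lyo} shows that it amounts to moving a single eigenvalue. The conditioned subspace is then a finite rank modification of a uniform one, and an explicit Schur complement controls the effect of this modification at all distances.

Section 2 sets up the model and states the Poisson limit theorem, which is proved in section 3. Section 4 deals with entropies, the Holevo capacity and additivity.

\section{Notations and main theorem}

Throughout the paper $k\geq2$ is fixed, $n\to\infty$, $d=d_n$, and
\begin{equation}\label{eq:regime}
N=kn,\qquad m=N-n,\qquad q=\frac1k,\qquad t=\frac dN\longrightarrow t_\infty\in(0,1-q).
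\end{equation}
Thus $t$ depends on $n$, which matters in the centerings below. If $t>1-q$, the subspace contains product vectors and the MOE is zero.

Let $V:\C^d\to\C^k\otimes\C^n$ be a Haar distributed isometry with range $E$. Let $\D_k$ be the set of density matrices of size $k$. We set
$$\Phi_n(X)=(id_k\otimes\tr_n)(VXV^*),\qquad K_{n,k,t}=\Phi_n(\D_d),$$
and $\rho(x)=(id_k\otimes\tr_n)(xx^*)$ for a unit vector $x\in E$. By \cite{BCN1,CFN}, $K_{n,k,t}$ converges almost surely in Hausdorff distance to $K_{k,t_\infty}$, where
$$K_{k,t}=\{\rho\in\D_k\ |\ \forall A\in\D_k,\ \tr(\rho A)\le\normt{A}\}.$$
Here $\normt{A}=\norm{p_tAp_t}$, with $p_t$ a projection of trace $t$ free from $A$. A rank one projection has $(t)$-norm $\lambda_+\in(q,1)$, where
$$\lambda_\pm=t+q-2tq\pm2\sqrt{tq(1-t)(1-q)}.$$

Let $\PP$ be the projective space of $\C^k$, with uniform probability measure $\nu$. We represent its points by unit vectors. The geodesics from $v$ are $\theta\mapsto v\cos\theta+e\sin\theta$ with $e\perp v$ a unit vector, so that $\PP$ has volume $\pi^{k-1}/(k-1)!$. For any subspace $E$ we set
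$$P_v=vv^*\otimes I_n,\qquad \lambda_E(v)=\max_{x\in E,\ |x|=1}\ip{x}{P_vx}.$$
Then $\max_v\lambda_E(v)$ is the largest squared singular value of a unit vector of $E$. A \emph{peak} is a local maximum of $\lambda_E$ on $\PP$. Let
$$\sigma_n=\frac{(\lambda_+(1-\lambda_+))^{2/3}}{(tq(1-t)(1-q))^{1/6}}\,N^{-2/3},\qquad \Gamma_n=\frac{4\lambda_+(1-\lambda_+)}{m\sigma_n^2},$$
and let $u_n$ be the largest solution of
\begin{equation}\label{eq:un}
\frac{(\Gamma_nu)^{k-1}}{16\pi(k-1)!\,u^{3/2}}\ e^{-\frac43u^{3/2}}=1 .
\end{equation}
Since $\Gamma_n\asymp n^{1/3}$, we have $u_n\sim(\frac{k-1}4\ln n)^{2/3}$. Finally we define
$$a_n=\sigma_nu_n,\qquad b_n=\frac{\sigma_n}{2\sqrt{u_n}},\qquad X_E(v)=\frac{\lambda_E(v)-\lambda_+-a_n}{b_n}.$$

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}. The points $(v,X_E(v))$, where $v$ runs over the peaks, converge in law to a Poisson process $(v_i,s_i)_{i\ge1}$ of intensity $\nu\otimes e^{-s}ds$, for the vague topology on $\PP\times(-\infty,+\infty]$. Moreover, for every continuous $\varphi:\PP\to\R$ and every $r\in\R$,
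\begin{equation}\label{eq:gumbel}
\P\Big(\max_{v\in\PP}\big(X_E(v)+\varphi(v)\big)\le r\Big)\longrightarrow\exp\Big(-e^{-r}\int e^{\varphi}d\nu\Big).
\end{equation}
\end{theorem}

The limit in \eqref{eq:gumbel} is the law of $\max_i(s_i+\varphi(v_i))$. The convergence holds jointly for finitely many functions $\varphi_j$, as one sees by taking $\varphi=\max_j(\varphi_j-r_j)$.

Every element of $K_{k,t}$ has operator norm at most $\lambda_+$. Hence the inclusion $K_{n,k,t}\subset K_{k,t}+\varepsilon$ studied in \cite{CP} fails with probability tending to one as soon as $\varepsilon\le ca_n$ with $c<1$.

\section{Proof of main theorem}

The positive constants $c,C$ may depend on $k$ and $t_\infty$, and $n$ is always large. An event holds \emph{with overwhelming probability} if its complement has probability $O(n^{-A})$ for every $A$. We write $\norm{\cdot}_2$ for the Hilbert--Schmidt norm. We often use that $Na_n^{3/2}\asymp\ln n$.

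We first recall the structure of $E$ as seen from one point $v$, see \cite{Col}. Let $\ell=\min(n,d)$. One can realize $E$ as the span of the orthonormal vectors
\begin{equation}\label{eq:basis}
x_j=\sqrt{\lambda_j}\ v\otimes y_j+\sqrt{1-\lambda_j}\ \xi_j,\qquad 1\le j\le d,
\end{equation}
where $\lambda_j=0$ for $j>\ell$. The families $(y_j)_{j\le\ell}$ and $(\xi_j)_{j\le d}$ are uniform orthonormal frames of $\C^n$ and of $v^\perp\otimes\C^n$. The set $\mathcal X=\{\lambda_1>\dots>\lambda_\ell\}$ is the Jacobi ensemble, with density proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_j\lambda_j^\alpha(1-\lambda_j)^\beta,\qquad\alpha=|n-d|,\quad\beta=m-d .$$
These three objects are independent. The $x_j$ diagonalize the compression of $P_v$ to $E$, and $\lambda_E(v)=\lambda_1$. In the direction $e$, the derivative of $P_v$ is $\dot P=(ev^*+ve^*)\otimes I_n$, hence
\begin{equation}\label{eq:grad}
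\partial_e\lambda_E(v)=2\sqrt{\lambda_1(1-\lambda_1)}\ \Re\ip{e\otimes y_1}{\xi_1}.
\end{equation}

Let $\pi_j$ be the monic orthogonal polynomials for the weight $x^\alpha(1-x)^\beta$. Let $\phi_j$ be the function $\pi_j(x)x^{\alpha/2}(1-x)^{\beta/2}$, normalized in $L^2([0,1])$. These functions satisfy a recurrence
$$x\phi_j=\mathsf a_{j+1}\phi_{j+1}+\mathsf b_j\phi_j+\mathsf a_j\phi_{j-1}$$
with positive coefficients. The process $\mathcal X$ is determinantal with kernel $\K(x,y)=\sum_{j<\ell}\phi_j(x)\phi_j(y)$, and we write $\K(x)=\K(x,x)$.

Since $\det(1+T)\le e^{\tr T}$ for self-adjoint $T\ge-1$, we have $\E\exp(\sum_{\mathcal X}f)\le\exp\int(e^f-1)\K$. Thus an interval $I$ is empty with probability at most $\exp(-\int_I\K)$, and the variance of $\sum_{\mathcal X}f$ is at most $\int|f|^2\K$. We also get Bernstein's inequality: for $r\ge1$, with probability at least $1-Ce^{-r}$,
\begin{equation}\label{eq:bern}
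\Big|\sum_{\mathcal X}f-\int f\K\Big|\le C\Big(r\int|f|^2\K\Big)^{1/2}+Cr\norm{f}_\infty .
\end{equation}
Next, let $G=\sum_jg(\lambda_j)x_jx_j^*$ and let $w$ be a deterministic unit vector. Given $\mathcal X$, the number $\ip w{Gw}$ is distributed as a quadratic form in two independent uniform vectors on spheres. By the Hanson--Wright inequality, with probability at least $1-Ce^{-r}$,
\begin{equation}\label{eq:hw}
\Big|\ip w{Gw}-\frac{\tr P_vG}n|P_vw|^2-\frac{\tr(1-P_v)G}m|(1-P_v)w|^2\Big|\le\frac Cn\big(\sqrt r\norm G_2+r\norm G\big).
\end{equation}

We set $\Delta(z)=(z-\lambda_-)(z-\lambda_+)$. By the definition of $\sigma_n$,
\begin{equation}\label{eq:scale}
\frac{N\sqrt{\Delta(z)}}{z(1-z)}=\frac{2\sqrt u}{\sigma_n}\big(1+O(\sigma_nu)\big)\qquad\text{for }z=\lambda_++\sigma_nu .
\end{equation}
The first lemma extends the Airy asymptotics to the range that we need.

\begin{lemma}\label{lem:tail}
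Uniformly for $z=\lambda_++\sigma_nu$ with $1\le u\le\ln n$,
$$\sigma_n\K(z)\sim\int_u^\infty\Ai^2,\qquad\int_z^1\K\le Ce^{-\frac43u^{3/2}},\qquad \K(z)\ge c\,\frac{N\sigma_n}{\sqrt u}\,\mathsf a_\ell\phi_\ell(z)\phi_{\ell-1}(z).$$
Besides, for $|j-\ell|\le2$, all the zeros of $\pi_j$ are smaller than $\lambda_++\sigma_n$.
\end{lemma}

\begin{proof}
The operator $x(1-x)\partial_x+\frac12(1-2x)$ is skew-symmetric and tridiagonal in the basis $(\phi_j)$. A telescopic sum then gives the classical identity (see \cite{Led})
\begin{equation}\label{eq:ledoux}
z(1-z)\K(z)=N\mathsf a_\ell\int_z^1\phi_\ell\phi_{\ell-1}.
\end{equation}
Let $|j-\ell|\le2$ and $f=\sqrt{x(1-x)}\,\phi_j$. The Jacobi differential equation \cite[\S4.24]{Sze} reads
$$f''=\frac{N^2\Delta(x)+O(N)}{4x^2(1-x)^2}\,f .$$
The coefficient is positive on $[\lambda_++\sigma_n,1)$, and $f(1)=0$. Hence $f$ is positive, decreasing and convex on this interval. This proves the claim on the zeros.

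In the variable $u$, by \eqref{eq:scale}, the function $\mathsf r=-f'/f>0$ satisfies $\mathsf r'=\mathsf r^2-u+O(n^{-1/3})$ on $[1,U+1]$, where $U=\ln^2n$. It does not blow up on this interval, so $\mathsf r(U)\le C\ln n$. The function $\mathsf r_0=-\Ai'/\Ai\ge1$ solves the same equation without the error term. We integrate
$$(\mathsf r-\mathsf r_0)'=(\mathsf r+\mathsf r_0)(\mathsf r-\mathsf r_0)+O(n^{-1/3})$$
backwards from $U$, and obtain $\mathsf r-\mathsf r_0=O(n^{-1/3})$ on $[1,2\ln n]$. So $f$ is proportional to $(1+o(1))\Ai$ there. Beyond the point $x_0$ corresponding to $u=2\ln n$, convexity gives $f(x)\le f(x_0)(1-x)/(1-x_0)$. That region is therefore negligible in \eqref{eq:ledoux} and in $\int_z^1\K$.

This proves the third estimate. It also shows that, for some constants $c_n$,
$$\sigma_n\K(z)\sim c_n\int_u^\infty\Ai^2,\qquad \mu_n:=\int_z^1\K\sim c_n\int_u^\infty(r-u)\Ai(r)^2dr.$$
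Now $1-e^{-\mu_n}\le\P(\lambda_1>z)\le\mu_n$. By \cite{Col,Joh}, $(\lambda_1-\lambda_+)/\sigma_n$ converges to the Tracy--Widom law $F_2$, and $1-F_2(u)\sim\int_u^\infty(r-u)\Ai(r)^2dr$ as $u\to\infty$. Letting $n$ and then $u$ tend to infinity gives $c_n\to1$.
\end{proof}

The function $\lambda_E$ is $1$-Lipschitz. A union bound over a $1/n$-net of $\PP$ gives a constant $C_0\geq 2$ such that
\begin{equation}\label{eq:apriori}
\begin{aligned}
\max\lambda_E&\le\lambda_++C_0a_n&&\text{with probability }1-o(1),\\
\max\lambda_E&\le\lambda_++2\sigma_n\ln n&&\text{with overwhelming probability.}
\end{aligned}
\end{equation}
We set $\W=[\lambda_++a_n/3,\lambda_++C_0a_n]$ and $\W'=[\lambda_+,\lambda_++3\sigma_n\ln n]$. For $z\in\W$ we define $g_z(x)=1/\max(z-x,a_n/6)$.

By the global law for the Jacobi ensemble, $\Psi(\zeta)=\frac1N\sum_j\frac{\lambda_j}{\zeta-\lambda_j}$ is asymptotic, for fixed non-real $\zeta$, to
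\begin{equation}\label{eq:psi}
\psi(\zeta)=\frac{\zeta-t-q-\sqrt{\Delta(\zeta)}}{2(1-\zeta)},\qquad\text{which solves}\quad(1-\zeta)\psi^2-(\zeta-t-q)\psi+tq=0.
\end{equation}
The next lemma collects the local information that we need.

\begin{lemma}\label{lem:mean}
Let $J$ be a fixed compact subinterval of $(\lim\lambda_-,1)$ which contains $\lim\lambda_+$ in its interior.
\begin{enumerate}[(i)]
\item For $\kappa\ge0$, $\int_{\lambda_+-\kappa}^1\K\le C(N\kappa^{3/2}+1)$. With overwhelming probability, for all $\kappa\geq 0$, at most $C(N\kappa^{3/2}+\ln^2n)$ of the $\lambda_j$ exceed $\lambda_+-\kappa$.
\item The largest gap between consecutive points of $\mathcal X\cap J$ is $o(a_n)$ in probability.
\item Uniformly for $z\in\W$, $\frac1N\int xg_z(x)\K(x)dx=\psi(z)+o(\sqrt{a_n})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta=x+ih$ with $x\in J$ and $0<h\le1$. Integration by parts in the joint density, along the vector field $\lambda(1-\lambda)/(\zeta-\lambda)$, gives the exact loop equation
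$$(1-\zeta)\E\Psi^2-(\zeta-t-q)\E\Psi+tq=0.$$
The variance of $\Psi$ is at most $|\Im\E\Psi|/(Nh)$. The two roots of the quadratic equation in \eqref{eq:psi} are at distance of order $\varrho=|\zeta-\lambda_+|^{1/2}$, and $|\Im\psi|\le C\varrho$. So $D=|\E\Psi-\psi|$ satisfies $D(c\varrho-D)\le(C\varrho+D)/(Nh)$. We have $D=o(1)$ for $h=1$. By continuity in $h$,
\begin{equation}\label{eq:local}
|\E\Psi(\zeta)-\psi(\zeta)|\le\frac C{Nh}\qquad\text{for }Cn^{-2/3}\le h\le1 .
\end{equation}

The imaginary part of \eqref{eq:local} at $\zeta=\lambda_++i\max(\kappa,Cn^{-2/3})$, together with Lemma \ref{lem:tail}, gives the first part of (i). The second part follows from \eqref{eq:bern} for dyadic $\kappa$.

For (ii), fix $\delta>0$ and let $I_l=\lambda_+-\delta a_n[l,l+1]$ for $l\ge1$, as long as $I_l$ meets $J$. We use \eqref{eq:local} on a slightly larger interval than $J$. Rescale the measure $x\K(x)dx$ so that $I_l$ becomes $[0,1]$, and divide it by $\sqrt l\,N(\delta a_n)^{3/2}$. Do the same with the measure whose Stieltjes transform is $N\psi$. The second measure has a density of order one on $[0,1]$ and a bounded Poisson integral at $i$. By \eqref{eq:local}, the two Poisson integrals differ by $O(1/\ln n)$ at each fixed point of the upper half plane, uniformly in $l$. The two measures thus have the same vague limit points, and so $\int_{I_l}\K\ge c\,\delta^{3/2}\sqrt l\,\ln n$. Summing over $l$, we see that no $I_l$ is empty with probability $1-o(1)$. Since also $\lambda_1\le\lambda_++\delta a_n$ with probability $1-o(1)$, we get (ii).

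For (iii), take $h=\delta a_n$. For $x\le z-a_n/6$ we have $|g_z(x)-(z+ih-x)^{-1}|\le hg_z(x)^2$, and $\int g_z^2\K\le CNa_n^{-1/2}$ by (i). The mass of $\K$ above $z-a_n/6$ is $o(1)$, and $|\psi(z+ih)-\psi(z)|\le C\delta\sqrt{a_n}$. The total error is at most $C\delta\sqrt{a_n}+C/(N\delta a_n)=(C\delta+o(1))\sqrt{a_n}$.
\end{proof}

For any subspace $E$, with an isometry $V$ onto it, we define an operator on $\C^N$ by
$$G_E(v,\zeta)=V(\zeta-V^*P_vV)^{-1}V^* .$$
For real $z>\lambda_E(v)$ we have
\begin{equation}\label{eq:var}
\ip w{G_E(v,z)w}=\max_{h\in E}\big(2\Re\ip wh-\ip h{(z-P_v)h}\big),
\end{equation}
so $G_E$ increases with $E$. If $z\ge\lambda_E(v)+\eta$ with $\eta>0$, the spectral theorem gives
\begin{equation}\label{eq:real}
0\le G_E(z)-\Re G_E(z+i\eta)\le-\Im G_E(z+i\eta),\qquad \eta\,G_E(z)^2\le-2\Im G_E(z+i\eta).
\end{equation}
For $G=G_E(v,\zeta)$, the two normalized traces in \eqref{eq:hw} are $\Psi/q$ and $(t+(1-\zeta)\Psi)/(\zeta(1-q))$. Accordingly, for $z\in\W'$ we set
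$$r_1=\frac{\psi(z)}q,\qquad r_0=\frac{t+(1-z)\psi(z)}{z(1-q)},\qquad R(v,z)=r_1P_v+r_0(1-P_v).$$
Both $r_0$ and $r_1$ are positive and of order one. From \eqref{eq:psi} we obtain
\begin{equation}\label{eq:ident}
\frac1{r_0}-\frac1{r_1}=1,\qquad R=\Big(\frac1{r_0}-P_v\Big)^{-1},\qquad z(1-r_0)-\frac{1-z}{k-1}(1+r_1)=\frac{\sqrt{\Delta(z)}}{1-q}.
\end{equation}

Let $\epsilon>0$ be a small constant, which will be fixed later, and set
$$\eta=n^{-2/3-\epsilon},\qquad\theta_n=n^{-1/6+2\epsilon}.$$
Note that $\eta=o(b_n)$. In the next two lemmas $L=\C^k\otimes Y$, where $Y\subset\C^n$ is a deterministic subspace of dimension at most $k$, and $P_L$ is the projection on $L$. Both lemmas, as well as \eqref{eq:apriori}, also hold for a uniform subspace of dimension $d+1$. Indeed this changes $\lambda_+$ by $O(1/n)$ and $\psi$ by $O(n^{-1/2})$.

\begin{lemma}\label{lem:iso}
\begin{enumerate}[(i)]
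\item Let $z\in\W$, $v\in\PP$, $G^\flat=\sum_jg_z(\lambda_j)x_jx_j^*$, and let $w$ be a deterministic unit vector. For $r\ge1$, with probability at least $1-Ce^{-r}$,
$$|\ip w{(G^\flat-R(v,z))w}|\le\sqrt{a_n}\Big(o(1)+C\sqrt{\frac r{\ln n}}+\frac{Cr}{\ln n}\Big).$$
\item With overwhelming probability, for all $v\in\PP$ and all $z,z'\in\W'$,
$$\norm{P_L\big(G_E(v,z'+i\eta)-R(v,z)\big)P_L}\le n^{-1/3+2\epsilon}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma \ref{lem:mean}(i) gives $\int g_z^j\K\le CNa_n^{3/2-j}$ for $j=2,4$. By \eqref{eq:bern}, $\Vert G^\flat\Vert_2^2\le C(Na_n^{-1/2}+ra_n^{-2})$ with probability at least $1-Ce^{-r}$. We insert this in \eqref{eq:hw}, and estimate the two traces with \eqref{eq:bern} and Lemma \ref{lem:mean}(iii). For the second trace we use the identity $z(1-x)g_z(x)=1+(1-z)xg_z(x)$, which holds for $x\le z-a_n/6$, hence outside a set of $\K$-mass $o(1)$.

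(ii) Fix $v$ and $\zeta=z'+i\eta$. By Lemma \ref{lem:mean}(i), $\int|\zeta-x|^{-2}\K\le C\eta^{-2}$, and $\norm{G_E}_2\le C\eta^{-1}\ln n$ with overwhelming probability. By the Cauchy--Schwarz inequality, $\E\Psi(\zeta)$ differs from $\E\Psi(z'+iCn^{-2/3})$ by $O(1/(N\eta))$. By \eqref{eq:local}, the latter is $\psi(z)+O(n^{-1/3}\sqrt{\ln n})$. Now \eqref{eq:bern} and \eqref{eq:hw} with $r=\ln^2n$ give an error $O(n^{-1/3+\epsilon}\ln^2n)$ for each unit vector $w$. We conclude by polarization and a union bound over a polynomially fine net of $(v,z')$.
\end{proof}

Part (i) is more precise, but it fails with a polynomially small probability. We can still make it uniform on a ball slightly larger than the correlation length.

\begin{lemma}\label{lem:ball}
Let $\tau>0$, and let $\epsilon$ be small enough depending on $\tau$. For each $v_0\in\PP$ and $z\in\W$, with probability $1-o(1)$, all $v$ at distance at most $\theta_n$ from $v_0$ satisfy
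$$\lambda_E(v)\le\lambda_++a_n/8,\qquad\norm{P_L\big(G_E(v,z)-R(v,z)\big)P_L}\le\tau\sqrt{a_n}.$$
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:tail} and \ref{lem:iso}(i), at a given $v$ both bounds hold, with $a_n/9$ and $\tau/2$ in place of $a_n/8$ and $\tau$, outside an event of probability $Cn^{-c(\tau)}$. The ball has a net of mesh $n^{-1/6-5\epsilon}$ with $O(n^{14k\epsilon})$ points. If $14k\epsilon<c(\tau)$, the bounds hold on the whole net with probability $1-o(1)$. It remains to interpolate.

By \eqref{eq:grad}, $\E\int|\nabla\lambda_E|^pd\nu\le C_pn^{-p/2}$ for all $p$. By Morrey's inequality with $p$ large, with probability $1-o(1)$,
$$|\lambda_E(v)-\lambda_E(v')|\le n^{-1/2+\epsilon}\,\mathrm{dist}(v,v')^{1-\epsilon}\qquad\text{for all }v,v'.$$
This is $o(a_n)$ at the scale of the mesh, which proves the first bound.

For the second bound, fix $v$ and a unit vector $w\in L$. We work on the event $\lambda_E(v)\le\lambda_++a_n/8$. Write $h=G_E(v,z)w=h_L+h_1+h_0$ with $h_L\in L$, $h_1\in v\otimes Y^\perp$ and $h_0\in v^\perp\otimes Y^\perp$. We have $\dot G=G\dot PG$, and $\dot R=R\dot PR$ by \eqref{eq:ident}. Hence
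$$\partial_e\ip w{(G_E-R)w}=\ip{h_L}{\dot Ph_L}-\ip{Rw}{\dot PRw}+2\Re\ip{h_1}{\dot Ph_0}.$$
By Lemma \ref{lem:iso}(ii) and \eqref{eq:real}, with overwhelming probability $h_L=Rw+O(n^{-1/3+2\epsilon})$ and $|h|^2\le Cn^{1/3+3\epsilon}$. The unitary group of $v\otimes Y^\perp$ preserves the law of $E$. It fixes $\lambda_E(v)$ and $h_0$, and it rotates $h_1$. So the last term is at most $n^{-1/2}|h|^2\ln n$ with overwhelming probability, and the derivative is $O(n^{-1/6+4\epsilon})$.

This holds simultaneously on an $n^{-10}$-net of the ball. When the first bound holds, second derivatives are polynomially bounded, so the estimate extends to the whole ball. The variation across one mesh is then $O(n^{-1/3-\epsilon})=o(\sqrt{a_n})$.
\end{proof}

We now describe the subspace conditioned to have a critical point of height $z\in\W$ at $v_0$. Let $y$ be a uniform unit vector of $\C^n$, and let $\xi$ be a uniform unit vector of $v_0^\perp\otimes y^\perp$. We set
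$$F=\mathrm{span}(v_0\otimes y,\xi),\qquad x(\lambda)=\sqrt\lambda\ v_0\otimes y+\sqrt{1-\lambda}\ \xi .$$
Let $E^0$ be a uniform subspace of $F^\perp$ of dimension $d-1$. It has a representation \eqref{eq:basis} at $v_0$, with frames orthogonal to $y$ and to $\xi$. Its Jacobi ensemble $\mathcal X^0$ has $\ell-1$ points and the same parameters $\alpha,\beta$. Let $\widetilde E\subset F^\perp$ have density proportional to $\prod_{\lambda\in\mathcal X^0}(z-\lambda)^2$ with respect to the law of $E^0$. We define
$$E^{v_0,z}=\widetilde E\oplus\C\,x(z).$$
The nonzero spectrum $\mathcal X^z$ of $\widetilde E$ at $v_0$ follows the reduced Palm law of $\mathcal X$ at $z$.

For a unit vector $e\perp v_0$ we write $\xi_e=(e^*\otimes I_n)\xi$ and $\gamma_e=|\xi_e|^2$. Then $\xi_e\perp y$, and $\sup_e|\gamma_e-\frac1{k-1}|=O(n^{-1/2})$ in every $L^p$. From now on $Y$ is the span of $y$ and the $\xi_e$, so that $F\subset L$. We apply the previous lemmas conditionally on $(y,\xi)$.

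\begin{lemma}\label{lem:tilt}
The following statements hold uniformly for $z\in\W$.
\begin{enumerate}[(i)]
\item An event of overwhelming probability for $E^0$ has overwhelming probability for $\widetilde E$.
\item There is a coupling such that $\mathcal X=\mathcal X^z\cup\{\lambda_*\}$ and $z-\lambda_*\to0$ in probability.
\item This coupling extends so that $\widetilde E$ and $E^0$ are the ranges of isometries $\widetilde V$ and $V^0$ with $\Vert\widetilde V-V^0\Vert=o(a_n)$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z=\prod_{\mathcal X^0}(z-\lambda)$. By Heine's formula, $\E Z^2\ge(\E Z)^2=\pi_{\ell-1}(z)^2$. By \cite{BH}, $12\,\E Z^4$ is the Wronskian of $\pi_{\ell-1},\dots,\pi_{\ell+2}$ at $z$. For these indices, the location of the zeros in Lemma \ref{lem:tail} gives $0\le\pi_j^{(i)}(z)\le n^{2i}\pi_j(z)$, and the recurrence gives $\pi_j(z)\le\pi_{\ell-1}(z)$. So the density $Z^2/\E Z^2$ has second moment $O(n^{12})$. We conclude by the Cauchy--Schwarz inequality.

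(ii) We use the following theorem of \cite{Gol,Lyo}: if $\Pi'\le\Pi$ are projections of finite rank, their determinantal processes can be coupled so that the first is contained in the second. The kernel of $\mathcal X^z$ is $\K(x,y)-\K(x,z)\K(z,y)/\K(z)$. This gives the coupling. Comparing intensities, $\lambda_*$ has density $\K(z,x)^2/\K(z)$.

All terms of the recurrence are positive at $z$, so $\mathsf a_\ell\phi_\ell(z)\le\phi_{\ell-1}(z)$ and $\mathsf a_\ell\phi_{\ell-1}(z)\le\phi_\ell(z)$. By the Christoffel--Darboux formula and Lemma \ref{lem:tail},
$$\E(z-\lambda_*)^2=\frac{\mathsf a_\ell^2(\phi_\ell(z)^2+\phi_{\ell-1}(z)^2)}{\K(z)}\le\frac{2\mathsf a_\ell\phi_\ell(z)\phi_{\ell-1}(z)}{\K(z)}\le\frac C{Nb_n}\longrightarrow0.$$

(iii) The same theorem gives $\mathcal X=\mathcal X^0\cup\{\lambda_{**}\}$, where $\lambda_{**}$ has density $\phi_{\ell-1}^2$. We glue the two couplings along $\mathcal X$. For $j=\ell+O(1)$, the explicit Jacobi recurrence coefficients satisfy $\mathsf a_j=(\lambda_+-\lambda_-)/4+o(1)$ and $\mathsf b_j=(\lambda_++\lambda_-)/2+o(1)$. By the method of moments, $\lambda_{**}$ is asymptotically arcsine distributed on $[\lambda_-,\lambda_+]$.

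Hence, with probability arbitrarily close to one, both removed points lie in an interval $J$ as in Lemma \ref{lem:mean}. The ordered sequences $\mathcal X^z$ and $\mathcal X^0$ differ only between these two points, each term by one gap of $\mathcal X$. We use the same frames for both subspaces in \eqref{eq:basis}. The columns of $\widetilde V-V^0$ are then orthogonal, and their norms are $o(a_n)$ by Lemma \ref{lem:mean}(ii).
\end{proof}

We can now count the peaks. For $z=\lambda_++\sigma_nu$, let
$$\iota_n(z)=\frac{(\Gamma_nu)^{k-1}}{8\pi(k-1)!\,\sigma_nu}\ e^{-\frac43u^{3/2}} .$$

\begin{prop}\label{prop:kr}
Uniformly over Borel functions $0\le\Theta\le1$ and intervals $I\subset\W$,
$$\E\sum_{v\ \mathrm{peak},\ \lambda_E(v)\in I}\Theta(v,E)=\int_\PP\int_I\big(\E\,\Theta(v,E^{v,z})+o(1)\big)\,\iota_n(z)\,dz\,d\nu(v).$$
\end{prop}

\begin{proof}
We first check that almost surely the top eigenvalue is simple at every peak of height in $(0,1)$. Let $B\subset\PP$ be a closed ball and $P_E$ the projection on $E$. The function $E\mapsto\max_B\lambda_E=\max_{v\in B,|y|=1}|P_E(v\otimes y)|^2$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, all maximizers $p=v\otimes y$ have the same gradient $(1-P_E)pp^*P_E$. If the maximum lies in $(0,1)$, this determines $p$ up to a phase. It suffices to consider countably many balls.

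On the open set where the top eigenvalue is simple and in $(0,1)$, the map $E\mapsto\nabla\lambda_E(v)$ is smooth. By \eqref{eq:grad} it is a submersion at its zeros. Given $\lambda_1=z$, its density at the origin is
$$\varpi(z)=\frac{(m-1)!}{(m-k)!}\big(4\pi z(1-z)\big)^{-(k-1)},$$
and it vanishes exactly when $\xi_1\in v^\perp\otimes y_1^\perp$. We apply the Kac--Rice formula, which here is the coarea formula on the manifold $\{(v,E)\,|\,\nabla\lambda_E(v)=0\}$. It shows that the left-hand side equals
\begin{equation}\label{eq:kr}
\frac{\pi^{k-1}}{(k-1)!}\int_\PP\int_I\K(z)\varpi(z)\,\E\Big[\Theta(v,E^{v,z})\,\big|\det\nabla^2\lambda_{E^{v,z}}(v)\big|\,\mathbf 1_{\mathcal A}\Big]dz\,d\nu(v).
\end{equation}
Here $\mathcal A$ is the event that $\lambda_{\widetilde E}(v)<z$ and that $v$ is a peak of $E^{v,z}$.

When $\lambda_{\widetilde E}(v)<z$, second order perturbation theory gives
$$-\tfrac12\partial_e^2\lambda_{E^{v,z}}(v)=z-(1-z)\gamma_e-\ip{w_e}{G_{\widetilde E}(v,z)w_e},\qquad w_e=\sqrt z\ e\otimes y+\sqrt{1-z}\ v\otimes\xi_e\in F^\perp .$$
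Let $\mathcal H^\flat$ be the quadratic form in $e$ obtained by replacing $(z-\lambda)^{-1}$ with $g_z(\lambda)$ in $G_{\widetilde E}$. On $\mathcal A$ we have $0\le-\frac12\nabla^2\lambda\le\mathcal H^\flat$. By Lemma \ref{lem:tilt}(ii), with probability $1-o(1)$ we have $\lambda_{\widetilde E}(v)\le z-a_n/6$, and then $-\frac12\nabla^2\lambda=\mathcal H^\flat$.

Lemma \ref{lem:iso}(i) holds for $\widetilde E$ and $w\in F^\perp$. Indeed the frames are uniform in $F^\perp$, and removing one point of $\mathcal X$ changes the normalized traces by $O(1/(Na_n))=o(\sqrt{a_n})$. By the last identity of \eqref{eq:ident} and polarization, $(1-q)\mathcal H^\flat/\sqrt{\Delta(z)}$ tends to the identity in every $L^p$. Therefore
$$\Big(\frac{1-q}{2\sqrt{\Delta(z)}}\Big)^{2k-2}|\det\nabla^2\lambda|\,\mathbf 1_{\mathcal A}\longrightarrow1\qquad\text{in }L^1,$$
uniformly for $z\in\W$. By \eqref{eq:scale},
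$$\frac m{4z(1-z)}\cdot\frac{4\Delta(z)}{(1-q)^2}\sim\Gamma_nu,$$
and by Lemma \ref{lem:tail}, $\K(z)\sim e^{-\frac43u^{3/2}}/(8\pi\sigma_nu)$. It remains to substitute in \eqref{eq:kr}.
\end{proof}

The next proposition is the heart of the proof. It says that a planted peak dominates its neighbourhood and has no effect further away. We fix $\epsilon$ in the course of its proof.

\begin{prop}\label{prop:coupling}
Let $\theta_0>0$ be fixed and $z=\lambda_++a_n+b_ns$. One can couple $E^z=E^{v_0,z}$ with a uniform subspace $E$ of dimension $d$ so that the following holds with probability $1-o(1)$, uniformly for bounded $s$. With $\theta=\mathrm{dist}(v,v_0)$,
\begin{enumerate}[(a)]
\item $\lambda_{E^z}(v_0)=z$, and $\lambda_{E^z}(v)<z$ whenever $0<\theta\le\theta_n$;
\item $\lambda_{E^z}(v)\le\max(\lambda_E(v),\lambda_+)+2\eta$ whenever $\theta\ge\theta_n$;
\item $\lambda_E(v)\le\max(\lambda_{E^z}(v),\lambda_+)+\eta$ whenever $\theta\ge\theta_0$.
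\end{enumerate}
\end{prop}

\begin{proof}
Write $v=v_0\cos\theta+e\sin\theta$, $S=\sin^2\theta$, $x=x(z)$ and $R=R(v,z)$. We realize $E^0$ as $\widehat E\cap F^\perp$, where $\widehat E$ is uniform of dimension $d+1$ and independent of $(y,\xi)$.

\medskip\noindent\emph{Step 1: the Schur complement.} Let $z'>\lambda_{\widetilde E}(v)$. Then $\lambda_{E^z}(v)<z'$ if and only if
$$\mathfrak S(v,z')=z'-\ip x{P_vx}-\ip{P_vx}{G_{\widetilde E}(v,z')P_vx}>0 .$$
Since $G_{\widetilde E}$ vanishes on $F$, we may replace $P_vx$ in the last term by any $w\in P_vx+F\subset L$. We choose the $w$ which minimizes $\ip w{Rw}$. The vector $(P_v-P_{v_0})x$ is a competitor, so $|w|^2\le CS$.

Let $R_F$ be the compression of $R$ to $F$. Since $P_v=r_0^{-1}-R^{-1}$ and $x\in F$, the minimum is $\ip x{R^{-1}x}-\ip x{R_F^{-1}x}$. Because $\xi_e\perp y$, the compression of $P_v$ to $F$ is $\mathrm{diag}(1-S,\gamma_eS)$ in the basis $(v_0\otimes y,\xi)$. Hence
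\begin{equation}\label{eq:schur}
z-\ip x{P_vx}-\ip w{Rw}=z-\frac1{r_0}+\frac z{r_1-(r_1-r_0)S}+\frac{1-z}{r_0+(r_1-r_0)\gamma_eS}.
\end{equation}
The right-hand side is a uniformly convex function of $S\in[0,1]$. By \eqref{eq:ident} it vanishes at $S=0$, and its derivative there is
$$z(1-r_0)-(1-z)\gamma_e(1+r_1)=\frac{\sqrt{\Delta(z)}}{1-q}+O\Big(\Big|\gamma_e-\frac1{k-1}\Big|\Big).$$
With probability $1-o(1)$ this is at least $c\sqrt{a_n}$ for all $e$. We obtain, for all $v$, $z'>\lambda_{\widetilde E}(v)$ and $\delta>0$,
\begin{equation}\label{eq:key}
P_L\big(G_{\widetilde E}(v,z')-R\big)P_L\le\delta\quad\Longrightarrow\quad\mathfrak S(v,z')\ge z'-z+S\big(c\sqrt{a_n}+cS-C\delta\big).
\end{equation}

\medskip\noindent\emph{Step 2: short distances.} By Lemma \ref{lem:tilt}(iii) there is a deterministic $\delta_n\to0$ such that $\Vert\widetilde V-V^0\Vert\le\delta_na_n$ with probability $1-o(1)$. Put $z''=z-2\delta_na_n$. Then $z-\widetilde V^*P_v\widetilde V\ge z''-V^{0*}P_vV^0$. We apply Lemma \ref{lem:ball} to $\widehat E$ and $z''$. For $\theta\le\theta_n$, both of these matrices are at least $a_n/2$. So for every unit vector $w'\in L$,
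$$\ip{w'}{G_{\widetilde E}(v,z)w'}^{1/2}\le\ip{w'}{G_{E^0}(v,z'')w'}^{1/2}+C\delta_n\sqrt{a_n}.$$
We have $G_{E^0}\le G_{\widehat E}$ by \eqref{eq:var}, and $R(v,z'')=R+o(\sqrt{a_n})$. Hence the assumption of \eqref{eq:key} holds with $z'=z$ and $\delta=2\tau\sqrt{a_n}$. We fix $\tau<c/(2C)$, with the constants of \eqref{eq:key}, and then $\epsilon$ according to Lemma \ref{lem:ball}. This proves (a).

\medskip\noindent\emph{Step 3: long distances.} Let $\zeta=z'+i\eta$ and $\widehat G=G_{\widehat E}(v,\zeta)$. The vector $G_{E^0}(v,\zeta)w'$ is the unique $h\in E^0$ such that $(\zeta-P_v)h-w'\in\widehat E^\perp+F$. Hence
$$G_{E^0}=\widehat G-\widehat G\,\widehat G_F^{-1}\,\widehat G,$$
where $\widehat G_F^{-1}$ is the inverse of the compression to $F$, extended by zero. By Lemma \ref{lem:iso}(ii), the compression of $G_{E^0}(v,\zeta)$ to $L$ is within $O(n^{-1/3+2\epsilon})$ of that of $R-RR_F^{-1}R$, which is self-adjoint and at most $R$. This holds with overwhelming probability for all $v$ and all $z'\in\W'$.

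By Lemma \ref{lem:tilt}(i) the same is true for $\widetilde E$, and so is the second bound of \eqref{eq:apriori}. Let
$$z_v=\max(\lambda_{\widetilde E}(v),\lambda_+)+\eta\in\W'.$$
By \eqref{eq:real},
\begin{equation}\label{eq:far}
P_L\big(G_{\widetilde E}(v,z_v)-R\big)P_L\le Cn^{-1/3+2\epsilon}\qquad\text{for all }v .
\end{equation}
If $\theta\ge\theta_n$, then $S\ge cn^{-1/3+4\epsilon}$, while $z_v-z\ge-Ca_n$. So \eqref{eq:key} gives
\begin{equation}\label{eq:far2}
\mathfrak S(v,z_v)\ge cS^2,\qquad\text{and hence}\qquad\lambda_{E^z}(v)<z_v .
\end{equation}

\medskip\noindent\emph{Step 4: the uniform subspace.} We may assume that $\xi$ is the normalized projection on $v_0^\perp\otimes y^\perp$ of a uniform unit vector $\xi'\in v_0^\perp\otimes\C^n$ independent of $y$. Let $O$ be the rotation in the plane of $\xi$ and $\xi'$ which sends $\xi$ to $\xi'$. This plane lies in $L\cap(v_0^\perp\otimes\C^n)$, and $\norm{O-1}\to0$ in probability. We set
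$$E'=\widetilde E\oplus\C\,x(\lambda_*),\qquad E=OE' .$$
At $v_0$, the subspace $E$ has spectrum $\mathcal X$ and independent uniform frames. By \eqref{eq:basis} it is uniformly distributed. Since $L$ is invariant under $P_v$, every vector $h$ satisfies
\begin{equation}\label{eq:rot}
|\ip{Oh}{P_vOh}-\ip h{P_vh}|\le2\norm{O-1}|P_Lh|^2 .
\end{equation}

Suppose that $\lambda_{\widetilde E}(v)\ge\lambda_+$, and let $h\in\widetilde E$ be a top unit eigenvector. Then $hh^*\le\eta\,G_{\widetilde E}(v,z_v)$, so $|P_Lh|^2\le C\eta$ by \eqref{eq:far}. By \eqref{eq:rot}, $\lambda_E(v)\ge\lambda_{\widetilde E}(v)-\eta$. Together with \eqref{eq:far2}, this proves (b).

Now let $\theta\ge\theta_0$ and $x'=x(\lambda_*)$. We have $x'\in L$, and $|x'-x|\to0$ by Lemma \ref{lem:tilt}(ii). By \eqref{eq:far} and \eqref{eq:far2}, the Schur complement $\mathfrak S'$ formed with $x'$ instead of $x$ is at least $c\sin^4\theta_0-o(1)$. So $z_v-P_v$ is positive on $E'$, and
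$$G_{E'}(v,z_v)=G_{\widetilde E}(v,z_v)+ff^*/\mathfrak S',\qquad f=x'+G_{\widetilde E}(v,z_v)P_vx'.$$
The compression of this operator to $L$ is bounded by a constant $C(\theta_0)$. Equivalently, $|P_Lh|^2\le C(\theta_0)\ip h{(z_v-P_v)h}$ for all $h\in E'$. By \eqref{eq:rot}, $z_v-P_v$ is then positive on $E$. Since $\lambda_{\widetilde E}\le\lambda_{E^z}$, this proves (c).
\end{proof}

The two propositions together give a differential equation for the law of the maximum.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $z=\lambda_++a_n+b_ns$. By \eqref{eq:un}, $b_n\iota_n(z)\to e^{-s}$ locally uniformly, and the integral of $\iota_n$ over $\W\cap[z,1]$ tends to $e^{-s}$. By Proposition \ref{prop:kr} and \eqref{eq:apriori},
$$\limsup_n\P(\max X_E>s)\le e^{-s}.$$

Call a peak \emph{isolated} if it is the strict maximum of $\lambda_E$ on the closed ball of radius $\theta_n$ around it. Fix $T>0$. We combine Proposition \ref{prop:kr} with (a), (b) and Lemma \ref{lem:ball}. With probability $1-o(1)$, every peak with $X_E\ge-T$ is isolated, and $X_E<-T$ on the sphere of radius $\theta_n$ around it. Each component of $\{X_E>-T\}$ attains its maximum at a peak. So every point of this set lies within $\theta_n$ of an isolated peak which is at least as high.

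This has two consequences. First, by Proposition \ref{prop:kr},
\begin{equation}\label{eq:smallball}
\lim_{\theta_0\to0}\limsup_n\P\Big(\max_{B(v_0,\theta_0)}X_E>-T\Big)=0 .
\end{equation}
Second, let $M(E)=\max(X_E+\varphi)$, and let $M'(E)$ be the same maximum taken over isolated peaks. Then $\max(M,-T)-\max(M',-T)\to0$ in probability for every $T$. Along a subsequence, $M$ and $M'$ therefore converge to a common law on $[-\infty,\infty)$. Let $\mathcal F$ be its distribution function, and let $c_\varphi=\int e^\varphi d\nu$.

Let $I$ be a bounded interval whose endpoints are continuity points of $\mathcal F$, and let $\delta>0$. We call $r=X_E(v)+\varphi(v)$ the value of a peak $v$. The probability that $M'\in I$ is at least the expected number of isolated peaks with value $r\in I$ such that all other isolated peaks have smaller value. By (a) and (b), the planted peak has this property whenever $M(E)\le r-\delta$, up to an event of probability $o(1)$. Proposition \ref{prop:kr} gives
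$$\int_Id\mathcal F\ge c_\varphi\int_Ie^{-r}\mathcal F(r-\delta)\,dr .$$
Conversely, up to $o(1)$, the probability that $M'\in I$ is at most the expected number of peaks with value $r\in I$ such that $M\le r+\delta$. By (c) and \eqref{eq:smallball}, $M(E^z)\le r+\delta$ implies $M(E)\le r+2\delta$, up to an event whose probability vanishes as $n\to\infty$ and then $\theta_0\to0$. Hence
$$\int_Id\mathcal F\le c_\varphi\int_Ie^{-r}\mathcal F(r+2\delta)\,dr .$$
Letting $\delta\to0$ we get $d\mathcal F=c_\varphi e^{-r}\mathcal F\,dr$. Since $\mathcal F(+\infty)=1$, it follows that $\mathcal F(r)=\exp(-c_\varphi e^{-r})$. This is \eqref{eq:gumbel}.

Finally, by Proposition \ref{prop:kr} the point processes of peaks are tight, and any limit $\Xi$ has intensity at most $\nu\otimes e^{-s}ds$. For every continuous $\varphi$, the maximum of $s+\varphi(v)$ over $\Xi$ has the law \eqref{eq:gumbel}. These laws determine that of the upper semicontinuous function $v\mapsto\max\{s\,|\,(v,s)\in\Xi\}$. So the graph of this function is a Poisson process of intensity $\nu\otimes e^{-s}ds$. It exhausts the intensity of $\Xi$, hence it is all of $\Xi$.
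\end{proof}

\section{Application to Quantum Information Theory}

\subsection{Preliminaries on entropy}

The R\'enyi entropy of order $p$ of $\rho\in\D_k$ is $H_p(\rho)=(1-p)^{-1}\ln\tr\rho^p$. The limiting cases are $H_1(\rho)=H(\rho)=-\tr\rho\ln\rho$ and $H_\infty(\rho)=-\ln\norm\rho$. We write $H^p_{min}(\Phi_n)$ for the minimum of $H_p$ on $K_{n,k,t}$.

For $p<\infty$, minimizing $H_p$ amounts to maximizing the convex function $\tr f_p(\rho)$, where $f_p(x)=x^p/(p-1)$ and $f_1(x)=x\ln x$. In all cases $f_p''(x)=px^{p-2}$. The minimum is thus attained at some $\rho(x)$ with $x\in E$. We set
$$\mu=\frac{1-\lambda_+}{k-1},\qquad x_t^*=(\lambda_+,\mu,\dots,\mu),\qquad\rho_v=\lambda_+vv^*+\mu(I_k-vv^*),$$
$$h_p(\lambda)=H_p\Big(\lambda,\frac{1-\lambda}{k-1},\dots,\frac{1-\lambda}{k-1}\Big),\qquad c_p=-h_p'(\lambda_+)>0 .$$
In particular $c_1=\ln(\lambda_+/\mu)$. By Schur concavity, a unit vector $x\in E$ which attains $\lambda_E(v)$ satisfies
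\begin{equation}\label{eq:easy}
H_p(\rho(x))\le h_p(\lambda_E(v)).
\end{equation}

For $p\ge1$, it was shown in \cite{BCN2} that $x_t^*$ minimizes $H_p$ on $K_{k,t}$. We also need uniqueness, so we include a proof.

\begin{lemma}\label{lem:unique}
Let $0<t<1-q$ and $1/2<p<\infty$. Then $H_p\ge H_p(x_t^*)$ on $K_{k,t}$, with equality only at the states $\rho_v$.
\end{lemma}

\begin{proof}
Let $A\ge0$, and set $g(\omega)=k^{-1}\tr(\omega-A)^{-1}$ and $z(\omega)=\omega-(1-t)/g(\omega)$ for $\omega>\norm A$. By the free compression formula \cite[Lecture 14]{NS}, for large $\omega$ the Cauchy transform of $p_tAp_t$ in the compressed algebra takes the value $g(\omega)/t$ at $z(\omega)$. The function $z$ is convex, so this transform continues analytically, with real values, to $(\inf z,\infty)$. Hence $\normt A\le z(\omega)$ for all $\omega>\norm A$, as in \cite{BCN1}.

Let $\rho\in K_{k,t}$. We take $A=\omega-(\rho+\delta)^{-1/2}$ with $\omega$ large, and let $\delta\to0$. This gives
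$$\tr\sqrt\rho\ge\sqrt{k(1-t)}=\tr\sqrt{\rho_v}.$$
We also know that $\norm\rho\le\lambda_+$.

Let $l(x)=l_0+l_1\sqrt x+l_2x$ agree with $f_p$ at $\lambda_+$, and to first order at $\mu$. By Rolle's theorem $f_p''-l''$ vanishes somewhere, so $l_1<0$. Since $p>1/2$, the function $r\mapsto f_p(r^2)$ has a positive third derivative. The remainder formula for Hermite interpolation gives $f_p\le l$ on $[0,\lambda_+]$, with equality only at $\mu$ and $\lambda_+$. Therefore
$$\tr f_p(\rho)\le\tr l(\rho)\le\tr l(\rho_v)=\tr f_p(\rho_v).$$
In case of equality all eigenvalues of $\rho$ lie in $\{\mu,\lambda_+\}$, and $\tr\rho=1$ forces $\lambda_+$ to be simple.
\end{proof}

\subsection{Corollaries of the main result}

To apply Theorem \ref{thm:main} we need a converse to \eqref{eq:easy}. A vector could lower its entropy by spreading out its $k-1$ small singular values. We show that it then loses more on the largest one than it gains.

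\begin{prop}\label{prop:reduce}
Assume \eqref{eq:regime} and $1/2<p<\infty$. There is $\delta>0$ such that the following holds with probability $1-o(1)$. For every unit vector $x\in E$, if $v$ is a top eigenvector of $\rho(x)$ and $\norm{\rho(x)-\rho_v}\le\delta$, then
$$H_p(\rho(x))\ge h_p(z_v),\qquad\text{where }z_v=\max(\lambda_E(v),\lambda_+)+\eta .$$
\end{prop}

\begin{proof}
The case $k=2$ is immediate, so let $k\ge3$. In this proof $r_0$ is evaluated at $\lambda_+$. By \eqref{eq:ident} we have $1-r_0=r_0/r_1=1/(1+r_1)$ and $\lambda_+(1-r_0)^2=\mu$. Thus $r_0=1-\sqrt{\mu/\lambda_+}$.

Fix $v\in\PP$ and a small constant $\kappa>0$. Fix also a self-adjoint operator $B$ on $v^\perp$ with $\tr B=0$ and $\tr B^2=k-1$, which we identify with $(0\oplus B)\otimes I_n$. For a unit vector $x=\sum c_jx_j\in E$, put
$$\lambda=\ip x{P_vx},\qquad Q=z_v-\lambda=\sum_j|c_j|^2(z_v-\lambda_j)\ge\eta .$$
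We claim that with overwhelming probability, for all such $x$,
\begin{equation}\label{eq:spread}
|\ip x{Bx}|\le2\sqrt{(1-\lambda)r_0Q}+C\kappa^{1/5}\sqrt Q+CQ/\kappa .
\end{equation}
Write $(1-P_v)x=\sum c_j\sqrt{1-\lambda_j}\,\xi_j=x'+x''$, where $x'$ collects the indices with $\lambda_j>\lambda_+-\kappa$. Then $|\ip{x''}{Bx''}|\le CQ/\kappa$. For the other two terms we condition on $\mathcal X$. We use that a $1$-Lipschitz function of the frame $(\xi_j)$ exceeds its mean by $C\sqrt{r/m}$ with probability at most $e^{-r}$, see \cite{Mec}.

For the cross term, let $T_j=(1-\lambda_j)/(z_v-\lambda_j)\le1/\kappa$ for the indices in $x''$. By the Cauchy--Schwarz inequality,
$$|\ip{x''}{Bx'}|\le\sqrt Q\ \mathcal N(x'),\qquad\mathcal N(h)=\Big(\sum_jT_j|\ip{\xi_j}{Bh}|^2\Big)^{1/2}.$$
Let $h$ be a fixed unit combination of the $\xi_j$ with $\lambda_j>\lambda_+-\kappa$. Then $\E\mathcal N(h)^2\le\sum_jT_j/(m-1)$. This is at most $r_0+o(1)$ with overwhelming probability, by the global law and \eqref{eq:bern}. Moreover $\mathcal N(h)$ is a $C\kappa^{-1/2}$-Lipschitz function of the frame. By Lemma \ref{lem:mean}(i), $h$ ranges over a sphere of dimension at most $CN\kappa^{3/2}$. A union bound over a $\kappa$-net of this sphere gives
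$$\sup_h\mathcal N(h)\le\sqrt{r_0}+C\kappa^{1/4}\sqrt{\ln(1/\kappa)}\le\sqrt{r_0}+C\kappa^{1/5}.$$
Since $|x'|^2\le1-\lambda$, this bounds the cross term as required.

For the remaining term, split $x'=\sum_{l\ge0}x'_l$. Here $x_0'$ collects the indices with $\lambda_+-\lambda_j<\eta$, and $x_l'$ those with $2^{l-1}\eta\le\lambda_+-\lambda_j<2^l\eta$. Then $|x_l'|^2\le2Q/(2^l\eta)$. The blocks up to $l$ contain at most $D_l=C(N(2^l\eta)^{3/2}+\ln^2n)$ indices. Since $\tr B=0$, a net argument shows that the compression of $B$ to the span of the corresponding $\xi_j$ has norm at most $C\sqrt{D_l/m}$, with overwhelming probability. Hence
$$|\ip{x'}{Bx'}|\le C\sum_l|x_l'|\sqrt{\frac{D_l}m}\le C\sqrt Q\Big(\kappa^{1/4}+\frac{\ln n}{\sqrt{m\eta}}\Big).$$
This proves \eqref{eq:spread}. By an $n^{-10}$-net and the bound $Q\ge\eta$, it holds simultaneously for all $(v,B)$.

Now let $x$ and $v$ be as in the statement, and let $\lambda,\rho_2,\dots,\rho_k$ be the eigenvalues of $\rho(x)$. By \eqref{eq:apriori}, $Q\le\delta+o(1)$. Given $\delta'>0$, we choose $\kappa$ and then $\delta$ small, and we optimize \eqref{eq:spread} over $B$. This gives
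$$\sum_{i\ge2}\Big(\rho_i-\frac{1-\lambda}{k-1}\Big)^2\le(4\mu r_0+\delta')Q .$$
Let $\mathsf F(\lambda)=f_p(\lambda)+(k-1)f_p(\frac{1-\lambda}{k-1})$. For $\delta$ small, Taylor's formula yields
$$\tr f_p(\rho(x))\le\mathsf F(\lambda)+\big(2\mu r_0f_p''(\mu)+C\delta'\big)Q,\qquad\mathsf F(z_v)\ge\mathsf F(\lambda)+\big(\mathsf F'(\lambda_+)-\delta'\big)Q .$$
Since $p>1/2$, the function $x^{3/2}f_p''(x)$ is strictly increasing. Therefore
$$\mathsf F'(\lambda_+)=\int_\mu^{\lambda_+}f_p''>\mu^{3/2}f_p''(\mu)\int_\mu^{\lambda_+}x^{-3/2}dx=2\mu r_0f_p''(\mu),$$
with a gap which is bounded below as $n\to\infty$. For $\delta'$ small we get $\tr f_p(\rho(x))\le\mathsf F(z_v)$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:moe}
Assume \eqref{eq:regime} and let $1/2<p\le\infty$. Then
$$\frac{H_p(x_t^*)-H^p_{min}(\Phi_n)-c_pa_n}{c_pb_n}-\max_vX_E(v)\longrightarrow0$$
in probability. In particular, for every $r\in\R$,
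$$\P\Big(H^p_{min}(\Phi_n)\ge H_p(x_t^*)-c_p(a_n+b_nr)\Big)\longrightarrow\exp(-e^{-r}).$$
\end{theorem}

\begin{proof}
Let $\Lambda=\max\lambda_E$. By Theorem \ref{thm:main}, $\Lambda=\lambda_++a_n+O(b_n)$ in probability. For $p=\infty$ we have exactly $H^\infty_{min}(\Phi_n)=h_\infty(\Lambda)$.

For $p<\infty$, \eqref{eq:easy} gives $H^p_{min}(\Phi_n)\le h_p(\Lambda)$. By the convergence of $K_{n,k,t}$, Lemma \ref{lem:unique} and compactness, a minimizer $\rho(x)$ satisfies $\norm{\rho(x)-\rho_v}\to0$, where $v$ is its top eigenvector. Proposition \ref{prop:reduce} then gives $H^p_{min}(\Phi_n)\ge h_p(\Lambda+\eta)$ with probability $1-o(1)$. We expand $h_p$ at $\lambda_+$ and use that $\eta+a_n^2=o(b_n)$.
\end{proof}

The Holevo capacity $\chi(\Phi_n)$ is the maximum of $H(\sum p_i\rho_i)-\sum p_iH(\rho_i)$ over ensembles of outputs. Its limit is $\ln k-H(x_{t_\infty}^*)$, see \cite{BCN2,CFN}. An optimal ensemble has to combine several peaks whose average is almost maximally mixed. The fluctuations therefore involve the positions of the peaks as well as their heights.

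\begin{theorem}\label{thm:holevo}
Assume \eqref{eq:regime}, and let $(v_i,s_i)$ be the Poisson process of Theorem \ref{thm:main}. Then
$$\frac{\chi(\Phi_n)-\ln k+H(x_t^*)-c_1a_n}{c_1b_n}\longrightarrow\mathcal Z=\max\Big\{\sum_ip_is_i\ \Big|\ p_i\ge0,\ \sum_ip_iv_iv_i^*=\frac{I_k}k\Big\}$$
in law.
\end{theorem}

\begin{proof}
By \cite{SW}, $\chi(\Phi_n)=\min_\sigma\max_{\rho\in K_{n,k,t}}\tr\rho(\ln\rho-\ln\sigma)$. We write $\sigma=e^A/\tr e^A$ with $A=c_1b_nZ/(\lambda_+-\mu)$, where $Z$ is self-adjoint and traceless. The left-hand side of the theorem is then the infimum of the convex function
$$\mathcal C_n(Z)=\frac1{c_1b_n}\Big(\ln\frac{\tr e^A}k+H(x_t^*)-c_1a_n+\max_{x\in E,\ |x|=1}\big(-H(\rho(x))-\tr A\rho(x)\big)\Big).$$

Fix $Z$. We have $\ln(k^{-1}\tr e^A)=O(b_n^2)$ and $\tr A\rho_v=c_1b_n\ip v{Zv}$. By Lemma \ref{lem:unique}, an output of entropy $H(x_t^*)+o(1)$ is within $o(1)$ of some $\rho_v$. This applies to the maximizer in $\mathcal C_n(Z)$, for which we use Proposition \ref{prop:reduce}. It also applies to the vector in \eqref{eq:easy} when $v$ maximizes $X_E(v)-\ip v{Zv}$. In that case the output is close to $\rho_v$ for this same $v$, because $\ip v{\rho(x)v}=\lambda_++o(1)$. These two bounds give
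$$\mathcal C_n(Z)-\max_v\big(X_E(v)-\ip v{Zv}\big)\longrightarrow0\qquad\text{in probability.}$$

By \eqref{eq:gumbel}, the finite dimensional laws of $\mathcal C_n$ converge to those of $\mathcal C(Z)=\max_i(s_i-\ip{v_i}{Zv_i})$. For convex functions this implies convergence in law for the topology of locally uniform convergence. The $v_i$ are almost surely dense in $\PP$, so $\mathcal C$ tends to infinity at infinity on traceless matrices. By convexity, $\inf\mathcal C_n$ converges in law to $\min\mathcal C$. Only finitely many $s_i$ exceed any given level, so only finitely many indices matter near a minimizer. Linear programming duality gives $\min\mathcal C=\mathcal Z$.
\end{proof}

\subsection{Application to the violation of additivity}

Let $E_d$ be the maximally entangled state on $\C^d\otimes\C^d$. The quantity
$$\mathcal V_n=2H_{min}(\Phi_n)-H\big([\Phi_n\otimes\bar\Phi_n](E_d)\big)$$
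is the violation of additivity certified by this input. By \cite{CN}, the spectrum of the joint output is asymptotically
$$\gamma_t^*=\Big(t+\frac{1-t}{k^2},\frac{1-t}{k^2},\dots,\frac{1-t}{k^2}\Big).$$
It was shown in \cite{BCN2} that $2H(x_t^*)-H(\gamma_t^*)$ can be positive for $k\ge183$. We can now give the exact finite size correction.

\begin{cor}
Assume \eqref{eq:regime}. For every $r\in\R$,
$$\P\Big(\mathcal V_n\ge2H(x_t^*)-H(\gamma_t^*)-2c_1(a_n+b_nr)\Big)\longrightarrow\exp(-e^{-r}).$$
\end{cor}

\begin{proof}
The entries of the joint output have the form $d^{-1}\tr(P_E(A\otimes I_n)P_E(B\otimes I_n))$, where $A,B$ are matrix units. They are $O(n^{-1/2})$-Lipschitz functions of $V$, so their standard deviations are $O(1/n)$. By the Weingarten formula of order two, their means are
$$\frac tk\tr(AB)+\frac{1-t}{k^2}\tr A\tr B+O(n^{-2}).$$
The main terms are the entries of a state with spectrum $\gamma_t^*$. This state is invertible, so the entropy of the joint output is $H(\gamma_t^*)+O(1/n)$ in probability. Since $1/n=o(b_n)$, the result follows from Theorem \ref{thm:moe}.
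\end{proof}

The finite size correction thus works against the violation, and it is larger than the fluctuations by a factor of order $\ln n$. Our statements are asymptotic for fixed $k$. Unlike the bounds of \cite{CP}, they do not certify a violation for a specific value of $n$. The restriction $p>1/2$ marks a real change, because the strict inequalities in Lemma \ref{lem:unique} and Proposition \ref{prop:reduce} become equalities at $p=1/2$. Finally, for the Hausdorff distance between $K_{n,k,t}$ and $K_{k,t}$ we prove only the lower bound $(1-o(1))a_n$. Its exact asymptotics should involve all directions in $\D_k$, and would call for a version of Proposition \ref{prop:coupling} in which $vv^*$ is replaced by a matrix with more than two distinct eigenvalues.

\begin{thebibliography}{99}

\bibitem{ASW} G.~Aubrun, S.~Szarek and E.~Werner. Hastings's additivity counterexample via Dvoretzky's theorem. \emph{Comm. Math. Phys.} 305, 2011.

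\bibitem{BC} Z.~Bao and G.~Cipolloni. Numerical radius of non-Hermitian random matrices. Preprint, 2025.

\bibitem{BCN1} S.~Belinschi, B.~Collins and I.~Nechita. Eigenvectors and eigenvalues in a random subspace of a tensor product. \emph{Invent. Math.} 190, 2012.

\bibitem{BCN2} S.~Belinschi, B.~Collins and I.~Nechita. Almost one bit violation for the additivity of the minimum output entropy. \emph{Comm. Math. Phys.} 341, 2016.

\bibitem{BH} E.~Br\'ezin and S.~Hikami. Characteristic polynomials of random matrices. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem{CGV} C.-F.~Chen, J.~Garza-Vargas and R.~van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

\bibitem{Col} B.~Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. \emph{Probab. Theory Related Fields} 133, 2005.

\bibitem{CFN} B.~Collins, M.~Fukuda and I.~Nechita. On the convergence of output sets of quantum channels. \emph{J. Operator Theory} 73, 2015.

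\bibitem{CN} B.~Collins and I.~Nechita. Random quantum channels I: graphical calculus and the Bell state phenomenon. \emph{Comm. Math. Phys.} 297, 2010.

\bibitem{CP} B.~Collins and F.~Parraud. Concentration estimates for random subspaces of a tensor product, and application to Quantum Information Theory. \emph{J. Math. Phys.} 63, 2022.

\bibitem{DM} S.~Dartois and B.~McKenna. Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement. arXiv:2404.03627.

\bibitem{Gol} A.~Goldman. The Palm measure and the Voronoi tessellation for the Ginibre process. \emph{Ann. Appl. Probab.} 20, 2010.

\bibitem{Has} M.~B.~Hastings. Superadditivity of communication capacity using entangled inputs. \emph{Nature Physics} 5, 2009.

\bibitem{HW} P.~Hayden and A.~Winter. Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. \emph{Comm. Math. Phys.} 284, 2008.

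\bibitem{five} Holevo nonadditivity: a five-qubit needle in a haystack. arXiv:2612.21033.

\bibitem{Joh} I.~M.~Johnstone. Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy--Widom limits and rates of convergence. \emph{Ann. Statist.} 36, 2008.

\bibitem{Led} M.~Ledoux. Differential operators and spectral distributions of invariant ensembles from the classical orthogonal polynomials. The continuous case. \emph{Electron. J. Probab.} 9, 2004.

\bibitem{Lyo} R.~Lyons. Determinantal probability: basic properties and conjectures. In \emph{Proceedings of the International Congress of Mathematicians, Seoul}, vol.~IV, 2014.

\bibitem{Mec} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{NS} A.~Nica and R.~Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem{PZ} E.~Paquette and O.~Zeitouni. Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm. \emph{Ann. Probab.} 45, 2017.

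\bibitem{SW} B.~Schumacher and M.~D.~Westmoreland. Optimal signal ensembles. \emph{Phys. Rev. A} 63, 2001.

\bibitem{SG} L.~Shou and A.~V.~Gorshkov. A constructive violation of additivity of minimum output von Neumann entropy. arXiv:2609.23946.

\bibitem{SZ} E.~Subag and O.~Zeitouni. The extremal process of critical points of the pure $p$-spin spherical spin glass model. \emph{Probab. Theory Related Fields} 168, 2017.

\bibitem{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.

\bibitem{TTA} J.~Taylor, A.~Takemura and R.~J.~Adler. Validity of the expected Euler characteristic heuristic. \emph{Ann. Probab.} 33, 2005.

\end{thebibliography}

\end{document}
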